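\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\U}{\mathcal U}
\newcommand{\rr}{\mathbb R}
\newcommand{\pr}{\mathbf P}
\newcommand{\ex}{\mathbf E}
\newcommand{\e}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\oD}{\overline D}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\title{A Short Proof of Zhu's Continuity Theorem for Controlled Risk Processes with Regime Switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a regime-switching diffusion with uniformly continuous data, Lipschitz in the state, that is controlled until ruin or a finite horizon. \citet{Zhu} showed that the value function is continuous if a constant control makes a zero surplus negative at once and the terminal cost is a smooth subsolution of the Hamilton--Jacobi--Bellman equation. We prove this by redefining each control after ruin and reusing it from a nearby starting point. Neither penalization nor the dynamic programming principle is needed. The same estimate gives Zhu's viscosity solution property, for which the subsolution hypothesis is not required.
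\end{abstract}

\section{Introduction}

An insurer can influence its surplus through reinsurance and investment, and many authors have treated these decisions as stochastic control problems; see, for instance, \citet{Schmidli} and \citet{Taksar}. \citet{Asmussen} used a Markov chain to describe a changing environment. \citet{Zhu} combined the two features and minimized the expected cost of a regime-switching diffusion up to ruin or a fixed horizon.

A path may touch zero while its neighbors stay positive, so the value function of such a problem can be discontinuous \citep[pp.~277--279]{Kushner}. For diffusions without switching, \citet[Section V.2]{FS} obtained continuity from a condition on the generator at the boundary, and \citet{BSY} weakened that condition. The main theorem of \citet[Theorem 3.4]{Zhu} allows switching. Besides the usual Lipschitz conditions, it assumes that a constant control drives the surplus from zero to negative values immediately, and that the terminal cost is a classical subsolution of the Hamilton--Jacobi--Bellman (HJB) equation.

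All three proofs use penalization. Ruin is replaced by killing at a large rate, and the penalized value function is shown to be continuous, first in space and then, by dynamic programming, in time. Dini's theorem and a second use of dynamic programming, now at a stopping time, remove the penalty when the terminal cost is zero. A last step reduces the general case to this one. The heaviest ingredient, the dynamic programming principle for the penalized problem, is not proved in \citet{Zhu} but is quoted from the theory without switching.

We prove Zhu's theorem without these steps. What a control does after ruin has no effect on its cost, so we may assume that it then pushes the surplus below zero. Use this same control from a nearby starting point. If the new path is ruined first, the subsolution hypothesis says that stopping early does no harm on average. If the old path is ruined first, the new one is close to zero and is being pushed down, so little cost remains. The tools are the Gronwall estimate, It\^o's formula, compactness, and the strong Markov property under a \emph{constant} control.

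The ideas have precedents. Following a neighbor's control and then steering to the target is classical in deterministic exit time problems; see \citet[Chapter IV]{BCD}. \citet{BN}, following \citet{LM}, compare two equally controlled diffusions at the earlier of their exit times. They bound the remaining time with a barrier that works for all controls, which need not exist here. Step 1 of Lemma~\ref{lem-boundary} is the familiar argument for regular boundary points; compare \citet[Chapter 13]{Dynkin}. \citet{BS} solve an elliptic Dirichlet problem under a similar pair of hypotheses, using Perron's method and a comparison theorem. Our contribution is to show that the direct comparison of two paths works under Zhu's hypotheses alone.

Section~\ref{sect-form} sets up the problem, and Section~\ref{sect-cont} proves continuity. Section~\ref{sect-visc}, which is not needed for continuity, derives the viscosity solution property \citep[Theorem 4.3]{Zhu} from the same estimate. Section~\ref{sect-concl} contains closing remarks, and the appendix justifies the standard facts that we use.

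We write $I_A$ for the indicator of $A$ and $\|Y\|=\sup_{0\le t\le T}|Y(t)|$ for a process $Y$. The constant $K$ may change from line to line, but never depends on the control or on $\e$.

\section{Problem Formulation}\label{sect-form}

Fix $T>0$ and a compact set $U\subset\rr$. On canonical path space, let $w$ be a Brownian motion and $\al$ an independent right-continuous Markov chain on $\M=\{1,\dots,m\}$ with generator $(q_{jk})$. Under $\pr_i$ the chain starts at $i$; we omit the subscript when it is clear. Let $\{\F_t\}$ be the augmented filtration of $(w,\al)$, and let $\U$ be the set of progressively measurable $U$-valued processes. Points of $U$ also denote constant controls.

\begin{assumption}\label{A1}
For each $j\in\M$, the real functions $b(t,x,j,a)$, $\sigma(t,x,j,a)$, $l(t,x,j,a)$ and $g(t,x,j)$ are uniformly continuous in $(t,x,a)\in[0,T]\times\rr\times U$, and are Lipschitz in $x$ with a common constant $\kappa_0$.
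\end{assumption}

This is Zhu's Assumption A1, whose growth bounds follow from the conditions above. We extend the four functions to $t>T$ by their values at $T$. Put
\[
D=[0,T)\times(0,\infty),\qquad \oD=[0,T]\times[0,\infty),\qquad \Gamma=\oD\setminus D.
\]
The set $\Gamma$ is closed. We measure time from the starting instant, so that all starting points share the same noise and the same controls. For $z=(s,x)\in\oD$ and $u\in\U$, the surplus $X$ and the process $Z(t)=(s+t,X(t))$ are determined by
\begin{equation}\label{sde}
dX(t)=b(Z(t),\al(t),u(t))\,dt+\sigma(Z(t),\al(t),u(t))\,dw(t),\qquad X(0)=x.
\end{equation}
Define the exit time $\tau=\inf\{t\ge0:Z(t)\in\Gamma\}\le T-s$ and the cost of stopping at time $t$,
\[
C(t)=\int_0^t l(Z(r),\al(r),u(r))\,dr+g(Z(t),\al(t)).
\]
Both $Z$ and $C$ continue to run after $\tau$. The expected cost and the value function are
\[
J(z,i,u)=\ex_i\,C(\tau),\qquad V(z,i)=\inf_{u\in\U}J(z,i,u).
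\]
Zhu's controls may also depend on the noise before time $s$; this does not change $V$ (see the appendix). We write $Z',C',\tau'$ for the objects with the same control and starting point $z'$.

We need three standard facts.

\emph{Stability.} There is a function $\rho$ with $\rho(r)\to0$ as $r\to0$ such that, for all $z,z',i,u$,
\begin{align}
\ex\big[\|Z\|^2+\|C\|^2\big]&\le K(1+|z|^2),\label{growth}\\
\ex\big[\|Z-Z'\|+\|C-C'\|\big]&\le\rho(|z-z'|).\label{stab}
\end{align}

\emph{The Markov property.} Suppose that either
\begin{enumerate}
\item[(a)] $\eta\le T$ is a stopping time after which $u$ stays equal to an $\F_\eta$-measurable random variable $u^\eta$ with finitely many values, or
\item[(b)] $\eta$ is deterministic, and $u^\eta$ is the control $u(\eta+\cdot)$ with the noise up to $\eta$ held fixed.
\end{enumerate}
Then, almost surely on $\{\eta<\tau\}$,
\begin{equation}\label{markov}
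\ex[C(\tau)-C(\eta)\mid\F_\eta]=J(Z(\eta),\al(\eta),u^\eta)-g(Z(\eta),\al(\eta)).
\end{equation}
Section~\ref{sect-cont} uses only (a), the strong Markov property of an uncontrolled process.

\emph{It\^o's formula} \citep{MaoY}. If $\varphi(\cdot,j)\in C^{1,2}(\oD)$ for each $j$, set
\[
H\varphi(z,j,a)=\varphi_t+b\,\varphi_x+\tfrac12\sigma^2\varphi_{xx}+\sum_{k\in\M}q_{jk}\varphi(z,k)+l,
\]
where the derivatives are evaluated at $(z,j)$ and $b,\sigma,l$ at $(z,j,a)$. Then the process
\begin{equation}\label{ito}
\varphi(Z(t),\al(t))+\int_0^t(l-H\varphi)(Z(r),\al(r),u(r))\,dr,
\end{equation}
stopped at $\tau$, is a local martingale. In this notation the HJB equation is
\begin{equation}\label{hjb}
\min_{a\in U}H\varphi(z,j,a)=0\ \text{ on }D\times\M,\qquad \varphi=g\ \text{ on }\Gamma\times\M.
\end{equation}

\section{Continuity}\label{sect-cont}

\begin{assumption}\label{A2}
For each $(s,j)\in[0,T)\times\M$ there is a constant control $\bar u\in U$ under which the solution of \eqref{sde} started at $(s,0)$ satisfies
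\[
\pr_j\Big\{\min_{0\le t\le h}X(t)<0\Big\}=1\qquad\text{for all }h\in(0,T-s].
\]
\end{assumption}

Zhu's Assumption A2 requires $\int_0^h\psi^+(X(t),\al(t))\,dt>0$ almost surely for this solution, where $\psi\le0$ on $[0,\infty)\times\M$. That forces $X$ to take a negative value, so it implies our version. We allow $\bar u$ to depend on $(s,j)$.

The first lemma says that finishing from a point near $\Gamma$ costs little more than $g$.

\begin{lem}\label{lem-boundary}
Assume {\rm\ref{A1}} and {\rm\ref{A2}}. For each $\e>0$ there are a constant $K_\e$ and a Borel map $\pi:\Gamma\times\M\to U$ with finitely many values such that
\begin{equation}\label{boundary}
J(z,j,\pi(y,j))-g(z,j)\le\e(1+|y|^2)+K_\e|z-y|
\end{equation}
for all $z\in\oD$, $y\in\Gamma$ and $j\in\M$.
\end{lem}

\begin{proof}
Since $\M$ is finite, we may fix $j$. We treat one boundary point first.

Step 1. Fix $y\in\Gamma$. If $y=(s,0)$ with $s<T$, let $\bar u$ be given by \ref{A2}; otherwise take any $\bar u\in U$. Use this control, and indicate starting points by superscripts.

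As $z\to y$, we have $\tau^z\to0$ in probability. This is clear when the time coordinate of $y$ is $T$. Otherwise fix $h\in(0,T-s]$ and put $\zeta=-\min_{t\le h}X^y(t)$, which is almost surely positive. If $\|Z^z-Z^y\|<\zeta$, then $X^z$ becomes negative by time $h$. Hence \eqref{stab} gives
\[
\pr\{\tau^z>h\}\le\pr\{\|Z^z-Z^y\|\ge\zeta\}\to0.
\]
The process $C^y$ is right-continuous, and $\|C^y\|$ is integrable. By \eqref{stab} and dominated convergence,
\[
|J(z,j,\bar u)-g(y,j)|\le\ex\|C^z-C^y\|+\ex|C^y(\tau^z)-C^y(0)|\to0\qquad\text{as }z\to y.
\]

Step 2. By \eqref{growth}, every $a\in U$ satisfies
\[
J(z,j,a)-g(z,j)\le K(1+|z|)\le K(1+|y|)+K|z-y|.
\]
So any choice of $\pi(y,j)$ works when $|y|$ exceeds some $N=N(\e)$. This bound and Step 1 also give, for each $y_0\in\Gamma$, a control $\bar u\in U$ and a constant $L>0$ with
\[
J(z,j,\bar u)-g(z,j)\le\e/2+L|z-y_0|\qquad\text{for all }z\in\oD.
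\]
By the triangle inequality, the same $\bar u$ and $L$ serve in \eqref{boundary} for all $y$ in the ball $|y-y_0|<\e/(2L)$. Finitely many of these balls cover the compact set $\Gamma\cap\{|y|\le N\}$. On this set let $\pi(y,j)$ be the control of the first ball containing $y$. Let $K_\e$ be the largest of $K$ and the finitely many constants $L$.
\end{proof}

Now fix $z\in\oD$, $i\in\M$, $u\in\U$ and $\e>0$, and redefine the control after its exit time:
\begin{equation}\label{hat}
\hat u(t)=\begin{cases}u(t),&t\le\tau,\\ \pi(Z(\tau),\al(\tau)),&t>\tau.\end{cases}
\end{equation}
Then $\hat u\in\U$. From the starting point $z$, this changes neither $\tau$ nor the processes $Z$ and $C$ on $[0,\tau]$.

\begin{lem}\label{lem-compare}
Assume {\rm\ref{A1}} and {\rm\ref{A2}}. If $\hat u$ is used from any $z'\in\oD$, with exit time $\tau'$, then
\begin{equation}\label{compare}
J(z',i,\hat u)\le\ex\,C(\tau\wedge\tau')+K\e(1+|z|^2)+(K_\e+1)\rho(|z-z'|).
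\end{equation}
\end{lem}

\begin{proof}
Run both processes with $\hat u$. On $\{\tau<\tau'\}$, apply \eqref{markov} to the primed process at time $\tau$, and then \eqref{boundary} with $y=Z(\tau)$. This gives
\[
\ex[C'(\tau')-C'(\tau\wedge\tau')\mid\F_\tau]\le\e(1+|Z(\tau)|^2)+K_\e|Z'(\tau)-Z(\tau)|.
\]
On $\{\tau'\le\tau\}$ the left side is zero, so the inequality holds there too. Moreover, $C'(\tau\wedge\tau')\le C(\tau\wedge\tau')+\|C-C'\|$. Take expectations and use \eqref{growth} and \eqref{stab}.
\end{proof}

\begin{thm}[{\citealp[Theorem 3.4]{Zhu}}]\label{thm-cont}
Assume {\rm\ref{A1}} and {\rm\ref{A2}}. Suppose that $g(\cdot,j)\in C^{1,2}(\oD)$ for each $j$, and that
\begin{equation}\label{sub}
Hg\ge0\quad\text{on }(0,T)\times(0,\infty)\times\M\times U.
\end{equation}
Then $V(\cdot,i)$ is continuous on $[0,T]\times[0,\infty)$ for every $i\in\M$.
\end{thm}

\begin{proof}
By \eqref{sub} and \eqref{ito} with $\varphi=g$, the process $C(t\wedge\tau)$ is a local submartingale. It is dominated by the integrable variable $\|C\|$, so it is a submartingale. Thus $\ex\,C(\tau\wedge\tau')\le\ex\,C(\tau)=J(z,i,u)$, and \eqref{compare} yields
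\[
V(z',i)\le J(z,i,u)+K\e(1+|z|^2)+(K_\e+1)\rho(|z-z'|).
\]
The last two terms do not depend on $u$. Taking the infimum over $u$, and then exchanging $z$ and $z'$, we obtain
\[
|V(z',i)-V(z,i)|\le K\e(1+|z|^2+|z'|^2)+(K_\e+1)\rho(|z-z'|).
\]
Let $z'\to z$ and then $\e\downarrow0$.
\end{proof}

\begin{rem}
The penalization proof reduces to $g=0$ by taking $Hg$ as a new running cost. This needs an extra argument, because $Hg$ need not satisfy \ref{A1} when $g$ is only of class $C^{1,2}$. The proof above uses only the sign of $Hg$.
\end{rem}

\begin{exm}
The strict inequality in \ref{A2} matters. Take $T=2$, $m=1$, $\sigma=0$, $b=-2(1-t)^+$, $l=1$ and $g=0$, a variant of \citet[Example 3.1]{Zhu}. Then \ref{A1} and \eqref{sub} hold, and a path started at zero never enters $(0,\infty)$. From $(0,x)$ we have $X(t)=x-1+((1-t)^+)^2$, so $V(0,1)=1$, whereas $V(0,x)=2$ for $x>1$. Immediate exit from the open half-line therefore does not ensure continuity. In particular, regularity in \citet[Proposition 3.7(iii)]{Zhu} has to be understood as immediate exit from $[0,\infty)$.
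\end{exm}

\section{Viscosity Solution}\label{sect-visc}

\citet[Theorem 4.3]{Zhu} states the viscosity property under \ref{A1} and \ref{A2} alone. The proof there uses a dynamic programming principle that is justified through continuity, and hence through \eqref{sub}. Lemma~\ref{lem-compare} does not involve \eqref{sub}, and it yields the theorem as stated. We paste finitely many controls against a test function, as in \citet{BT}; see \citet{Rokhlin} for that method with exit times.

\begin{defn}
A function $v$ on $\oD\times\M$ is a \emph{viscosity subsolution} of \eqref{hjb} if
$\min_{a\in U}H\varphi(z,i,a)\ge0$
whenever $(z,i)\in D\times\M$, $\varphi$ is of class $C^{1,2}$ in each regime, $v(z,i)=\varphi(z,i)$, and $v\le\varphi$ near $z$ in every regime. Reversing both inequalities defines a \emph{viscosity supersolution}. A \emph{viscosity solution} has both properties.
\end{defn}

\begin{lem}\label{lem-usc}
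Assume {\rm\ref{A1}} and {\rm\ref{A2}}. For $(z,i)\in D\times\M$ and $\delta>0$ there is $\hat u\in\U$ with
$\limsup_{z'\to z}J(z',i,\hat u)<V(z,i)+\delta$.
\end{lem}

\begin{proof}
Choose $u$ and $\e$ with $J(z,i,u)+K\e(1+|z|^2)<V(z,i)+\delta$, where $K$ is the constant in \eqref{compare}. Define $\hat u$ by \eqref{hat} and put $\theta=\tau\wedge\tau'$. By \eqref{compare}, it suffices to show that $\ex\,C(\theta)\to\ex\,C(\tau)$ as $z'\to z$.

For $h>0$, the compact set $\{Z(t):t\le(\tau-h)^+\}$ lies at a distance $\zeta>0$ from $\Gamma$. If $\|Z-Z'\|<\zeta$, then $\tau-\theta\le h$. Hence $\ex(\tau-\theta)\to0$ by \eqref{stab}. The mean number of jumps of $\al$ in $(\theta,\tau]$ is at most $\max_j|q_{jj}|\,\ex(\tau-\theta)$, so $\pr\{\al(\theta)\ne\al(\tau)\}\to0$. Therefore $C(\theta)\to C(\tau)$ in probability, and dominated convergence applies.
\end{proof}

\begin{thm}[{\citealp[Theorem 4.3]{Zhu}}]\label{thm-visc}
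Under {\rm\ref{A1}} and {\rm\ref{A2}}, $V$ is a viscosity solution of \eqref{hjb}, and $V=g$ on $\Gamma\times\M$.
\end{thm}

\begin{proof}
The boundary values are immediate, since $\tau=0$ on $\Gamma$. Let $\varphi$ touch $V$ from above or below at $(z,i)$, where $z=(s,x)\in D$. Choose $r>0$ so that $B=[s,s+r]\times[x-r,x+r]$ lies in $D$ and the inequality between $V$ and $\varphi$ holds on $B\times\M$. Both cases follow from one expansion.

Step 1. Let $\beta=\inf\{t:|X(t)-x|\ge r\}$, $0<h<r$ and $A=\{\beta>h\}$. The coefficients are bounded on $B$, so the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{bdg}
\ex\sup_{t\le h}|X(t\wedge\beta)-x|^6\le Kh^3,\qquad\text{and hence}\qquad\pr(A^c)\le Kh^3.
\end{equation}
By \eqref{growth} and the Cauchy--Schwarz inequality, $\ex[C(\tau)I_{A^c}]=o(h)$. Here and below, $o(h)$ is uniform in $u$. Since $\tau>h$ on $A$, formula \eqref{markov} gives
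\[
J(z,i,u)=\ex\Big[I_A\Big(\int_0^h l\,dt+J(Z(h),\al(h),u^h)\Big)\Big]+o(h),
\]
where $l$ is evaluated along the path. Next, \eqref{ito} stopped at $h\wedge\beta$ is a bounded martingale. The function $H\varphi$ is bounded and uniformly continuous on $B\times\M\times U$, and $\al$ jumps by time $h$ with probability at most $Kh$. Together with \eqref{bdg}, this gives
\[
\varphi(z,i)+\ex\int_0^hH\varphi(z,i,u(t))\,dt=\ex\Big[I_A\Big(\int_0^h l\,dt+\varphi(Z(h),\al(h))\Big)\Big]+o(h).
\]
Subtracting, and using $\varphi(z,i)=V(z,i)$, we find
\begin{equation}\label{expand}
J(z,i,u)-V(z,i)=\ex\int_0^hH\varphi(z,i,u(t))\,dt+R+o(h),
\end{equation}
where $R=\ex\big[I_A\big(J(Z(h),\al(h),u^h)-\varphi(Z(h),\al(h))\big)\big]$.

Step 2. Suppose that $\varphi\le V$ on $B\times\M$. Then $R\ge0$ for every control. For an $h^2$-optimal $u$, \eqref{expand} gives $h\min_aH\varphi(z,i,a)\le o(h)$. So $V$ is a supersolution.

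Step 3. Suppose that $V\le\varphi$ on $B\times\M$, and fix $a\in U$. By Lemma~\ref{lem-usc} and the continuity of $\varphi$, each point of $B\times\M$ has a neighborhood on which a single control costs less than $\varphi+h^2$. By compactness, there are a finite Borel partition $B_1,\dots,B_n$ of $B\times\M$ and controls $u_k$ with $J(\cdot,\cdot,u_k)\le\varphi+h^2$ on $B_k$.

Let $u=a$ up to time $h$. Afterwards, on $A\cap\{(Z(h),\al(h))\in B_k\}$, apply $u_k$ to the noise $(w(h+\cdot)-w(h),\al(h+\cdot))$; on $A^c$ keep $a$. Then $R\le h^2$, and the left side of \eqref{expand} is nonnegative. Thus $0\le hH\varphi(z,i,a)+o(h)$, and $V$ is a subsolution.
\end{proof}

\section{Conclusions and Remarks}\label{sect-concl}

Both theorems of \citet{Zhu} treated here follow from the estimate \eqref{compare}, which holds under \ref{A1} and \ref{A2}. The proof also separates the roles of the hypotheses. Assumption \ref{A2} controls the cost of exiting later than a neighboring path. Condition \eqref{sub} controls the cost of exiting earlier, uniformly over all controls. Continuity uses this uniformity, whereas the viscosity property needs only one control at a time.

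The modulus of continuity is not explicit, because $K_\e$ comes from compactness and \ref{A2} carries no rate. As in \citet{Zhu}, uniqueness of the viscosity solution is not addressed.

\appendix
\section{Stability and the Markov Property}

We include the routine arguments behind the facts recalled in Section~\ref{sect-form}. They use only \ref{A1}.

\emph{Stability.} Let $\mu$ be a common nondecreasing modulus of continuity in $t$ for $b,\sigma,l,g$. Along two paths with the same control, started at $(s,x)$ and $(s',x')$, the values of each of these functions differ by at most $\mu(|s-s'|)+\kappa_0|X(t)-X'(t)|$. By Doob's inequality, $f(t)=\ex\sup_{r\le t}|X(r)-X'(r)|^2$ satisfies
\[
f(t)\le K\Big(|x-x'|^2+\mu(|s-s'|)^2+\int_0^tf(r)\,dr\Big).
\]
Gronwall's inequality now gives \eqref{stab} with $\rho(r)=K(r+\mu(r))$. The four functions are bounded by $K(1+|x|)$, and the same computation gives \eqref{growth}.

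\emph{The Markov property.} This is the usual conditioning argument; see \citet{CTT} for a detailed account with Brownian noise. After a change on a $dt\otimes\pr$-null set, we may take $u$ predictable for the uncompleted filtration. Given $\F_\eta$, the shifted noise $\tilde\omega=(w(\eta+\cdot)-w(\eta),\al(\eta+\cdot))$ has law $\pr_{\al(\eta)}$. Let $\xi=(Z(\eta),\al(\eta),u^\eta)$ in case (a), and let $\xi$ be the noise up to $\eta$ in case (b). Then $u(\eta+\cdot)$ is a measurable function of $(\xi,\tilde\omega)$ that does not anticipate $\tilde\omega$. The same holds for $X(\eta+\cdot)$, which is the strong solution of \eqref{sde} driven by $\tilde\omega$ and started at $Z(\eta)$.

This equation remains true with $\xi$ held fixed, for almost every value of $\xi$. Only the It\^o integral needs comment. Fixing $\xi$ commutes with the integration of elementary integrands. A general integrand has elementary approximations with summable $L^2$ errors, and by Fubini's theorem these converge in $L^2$ for almost every fixed $\xi$. By pathwise uniqueness, the conditional law of the process after $\eta$ is therefore that of the solution with data $(Z(\eta),\al(\eta),u^\eta)$. This gives \eqref{markov}.

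Finally, apply the same argument at the starting time $s$ of Zhu's formulation. It shows that the cost of a control that uses the earlier noise is an average of costs $J(z,i,u)$ with $u\in\U$. Conversely, each $u\in\U$, applied to the noise after $s$, is admissible in that formulation and has the same cost. The two value functions thus coincide.

\begin{thebibliography}{99}

\bibitem[Asmussen(1989)]{Asmussen}
Asmussen, S. (1989). Risk theory in a Markovian environment. \emph{Scand. Actuar. J.}, 69--100.

\bibitem[Bardi and Capuzzo-Dolcetta(1997)]{BCD}
Bardi, M. and Capuzzo-Dolcetta, I. (1997). \emph{Optimal Control and Viscosity Solutions of Hamilton--Jacobi--Bellman Equations}. Birkh\"auser, Boston.

\bibitem[Bayraktar and Song(2016)]{BS}
Bayraktar, E. and Song, Q. (2016). Solvability of the non-linear Dirichlet problem with integro-differential operators. arXiv:1602.06109.

\bibitem[Bayraktar et~al.(2011)]{BSY}
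Bayraktar, E., Song, Q., and Yang, J. (2011). On the continuity of stochastic exit time control problems. \emph{Stoch. Anal. Appl.}, 29(1):48--60.

\bibitem[Bouchard and Touzi(2011)]{BT}
Bouchard, B. and Touzi, N. (2011). Weak dynamic programming principle for viscosity solutions. \emph{SIAM J. Control Optim.}, 49:948--962.

\bibitem[Buckdahn and Nie(2014)]{BN}
Buckdahn, R. and Nie, T. (2014). Generalized Hamilton--Jacobi--Bellman equations with Dirichlet boundary and stochastic exit time optimal control problem. arXiv:1412.0730.

\bibitem[Claisse et~al.(2015)]{CTT}
Claisse, J., Talay, D., and Tan, X. (2015). A pseudo-Markov property for controlled diffusion processes. arXiv:1501.03939.

\bibitem[Dynkin(1965)]{Dynkin}
Dynkin, E. (1965). \emph{Markov Processes}, volume II. Springer, Berlin.

\bibitem[Fleming and Soner(2006)]{FS}
Fleming, W. and Soner, H. (2006). \emph{Controlled Markov Processes and Viscosity Solutions}, second edition. Springer, New York.

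\bibitem[Kushner and Dupuis(2001)]{Kushner}
Kushner, H. and Dupuis, P. (2001). \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}, second edition. Springer, New York.

\bibitem[Lions and Menaldi(1982)]{LM}
Lions, P.-L. and Menaldi, J.-L. (1982). Optimal control of stochastic integrals and Hamilton--Jacobi--Bellman equations. I, II. \emph{SIAM J. Control Optim.}, 20(1):58--81, 82--95.

\bibitem[Mao and Yuan(2006)]{MaoY}
Mao, X. and Yuan, C. (2006). \emph{Stochastic Differential Equations with Markovian Switching}. Imperial College Press, London.

\bibitem[Rokhlin(2012)]{Rokhlin}
Rokhlin, D. (2012). On the dynamic programming principle for controlled diffusion processes in a cylindrical region. arXiv:1212.2191.

\bibitem[Schmidli(2001)]{Schmidli}
Schmidli, H. (2001). Optimal proportional reinsurance policies in a dynamic setting. \emph{Scand. Actuar. J.}, (1):55--68.

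\bibitem[Taksar and Markussen(2003)]{Taksar}
Taksar, M. and Markussen, C. (2003). Optimal dynamic reinsurance policies for large insurance portfolios. \emph{Finance Stoch.}, 7(1):97--121.

\bibitem[Zhu(2010)]{Zhu}
Zhu, C. (2010). Optimal control of risk process in a regime-switching environment. arXiv:1009.3247.

\end{thebibliography}
\end{document}
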